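# An elementary proof of the sure screening property of conditional quantile screening

Claude

*Autonomous unpublished manuscript*

## Summary

Wu & Yin (2015) showed that their conditional quantile screening procedure retains all active predictors with probability exponentially close to one, provided that the utilities of these predictors are at least of order $n^{-\alpha}$, with $0\leqslant\alpha<1/2$. We give a short proof of this theorem. It applies Hoeffding's inequality for independent bounded variables to $n+3$ ordinary averages, and uses neither $U$-statistics nor uniform bounds for empirical processes. For independent and identically distributed data, the underlying concentration bound requires only that the distribution function of the response skip no value near the quantile level. The same inequality yields the corresponding theorems for distribution function screening and for a censored response, the latter under independent censoring with a positive probability of follow-up beyond the quantile.

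*Some key words*: Censored data; Feature screening; Hoeffding's inequality; Kaplan–Meier estimator; Sample quantile; Ultrahigh dimensionality.

## 1. Introduction

When the number $p_n$ of covariates $Z=(Z_1,\ldots,Z_{p_n})^{\mathrm T}$ is far larger than the sample size $n$, it is common to discard those with a small marginal utility before fitting a model (Fan & Lv, 2008). For heterogeneous data, He et al. (2013) and Shao & Zhang (2014) designed utilities aimed at a single conditional quantile of the response $Y$. The target is then

$$
\mathcal A_\tau=\{k: Q_\tau(Y\mid Z)\text{ depends on }Z_k\},
$$

where $Q_\tau(Y\mid Z)$ is the conditional quantile at a fixed level $\tau\in(0,1)$. Wu & Yin (2015) introduced a utility built entirely from indicators. Their main result, Theorem 1, bounds its estimation error and deduces that $\mathcal A_\tau$ survives screening, under a smoothness condition on the law of $Y$ and a lower bound on the active utilities.

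The utility is an average of squared averages and contains an estimated quantile. Existing analyses of such statistics follow two main routes. The first expands the square into $U$-statistics and applies exponential inequalities for them (Zhu et al., 2011; Li et al., 2012; Shao & Zhang, 2014). Here it produces a third-order statistic and a second-order one with a coefficient of order $n^{-1}$, which matches the two exponents in the bound of Wu & Yin (2015). We have not seen the supplement containing their proofs. The second route controls whole empirical distribution functions, through the Dvoretzky–Kiefer–Wolfowitz inequality or a similar uniform bound (Cui et al., 2015; Mai & Zou, 2015; Kim & Shin, 2017).

Neither device is needed. The inner average is evaluated only at the $n$ observed covariate values, and given any one of these it is an average of independent bounded variables. The estimated quantile matters only through the number of summands that it alters, and two binomial proportions control this number. Thus we do not expand the square, take a supremum over a continuum, or bound the distance between the sample and population quantiles. The last point is also why no density appears in the proof.

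The individual ingredients have precedents. The closest argument we know is Lemma B.1 of Kim & Shin (2017). For a different utility, it splits the error at the sample points and takes a union bound over them, as we do, but then calls on the Dvoretzky–Kiefer–Wolfowitz and Bernstein inequalities. Trapping a sample quantile between two population quantiles is classical (Serfling, 1980, § 2.3.2), and screening statistics with estimated quantiles are compared with their oracle versions by Shao & Zhang (2014) and Mai & Zou (2015). Our contribution is to reduce the whole theorem to the basic inequality of Hoeffding (1963). Section 2 recalls the procedures, § 3 states the results, and the Appendix contains the proofs. The proof of the main theorem, in § A·1, can be read independently of the two extensions.

## 2. Screening procedures

### 2·1. *Complete response*

All the procedures in this section are those of Wu & Yin (2015). Let $(Y_i,Z_{i1},\ldots,Z_{ip_n})$ $(i=1,\ldots,n)$ be independent copies of $(Y,Z^{\mathrm T})$. Write $F$ for the distribution function of $Y$, $F_n$ for its empirical version, and $q=\inf\{y:F(y)\geqslant\tau\}$. Let $\hat q$ be any sample $\tau$th quantile, meaning that $F_n(\hat q-)\leqslant\tau\leqslant F_n(\hat q)$. Put

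$$
d_k(t)=E[\{\tau-I(Y<q)\}I(Z_k<t)],\qquad
\hat d_k(t)=n^{-1}\sum_{i=1}^n\{\tau-I(Y_i<\hat q)\}I(Z_{ik}<t).
$$

The population and sample utilities are

$$
\|d_k\|=E\{d_k(Z_k)^2\},\qquad \|\hat d_k\|=n^{-1}\sum_{j=1}^n\hat d_k(Z_{jk})^2 .
$$

For constants $c>0$ and $\alpha\in[0,1/2)$, the procedure retains $\hat{\mathcal A}_\tau=\{k:\|\hat d_k\|\geqslant cn^{-\alpha}\}$. The required signal strength is as follows.

*Condition* 1. Every $k\in\mathcal A_\tau$ has $\|d_k\|\geqslant 2cn^{-\alpha}$.

### 2·2. *Censored response*

With a censoring time $C$, one observes $X=\min(Y,C)$ and $\Delta=I(Y\leqslant C)$ in place of $Y$; the vectors $(Y_i,C_i,Z_{i1},\ldots,Z_{ip_n})$ are independent and identically distributed. Let $\hat F_n=1-\hat S_n$, where $\hat S_n$ is the Kaplan–Meier estimator of $S=1-F$. The redistribution weight of Portnoy (2003) and Wang & Wang (2009) is

$$
\omega_i(F)=
\begin{cases}
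\{\tau-F(X_i)\}/\{1-F(X_i)\}, & \Delta_i=0,\ F(X_i)\leqslant\tau,\\
1, & \text{otherwise}.
\end{cases}
$$

Define the scores

$$
\xi_i=\tau-\omega_i(F)I(X_i<q),\qquad
\hat\xi_i=\tau-\omega_i(\hat F_n)I\{X_i<\hat F_n^{-1}(\tau)\},
$$

where $\hat F_n^{-1}(\tau)=\inf\{y:\hat F_n(y)\geqslant\tau\}$, and set

$$
r_k(t)=E\{\xi_1I(Z_{1k}<t)\},\qquad \hat r_k(t)=n^{-1}\sum_{i=1}^n\hat\xi_iI(Z_{ik}<t).
$$

The utilities $\|r_k\|$ and $\|\hat r_k\|$ are formed as in § 2·1, and $\hat{\mathcal A}^*_\tau=\{k:\|\hat r_k\|\geqslant c^*n^{-\alpha}\}$ for a constant $c^*>0$.

### 2·3. *Distribution function screening*

The third procedure aims at the set $\mathcal A$ of predictors on which the conditional distribution of $Y$ depends. It is based on

$$
h_k(y,t)=E[\{F(y)-I(Y\leqslant y)\}I(Z_k<t)],\qquad
\hat h_k(y,t)=n^{-1}\sum_{i=1}^n\{F_n(y)-I(Y_i\leqslant y)\}I(Z_{ik}<t).
$$

Here $\|h_k\|=E\{h_k(Y,Z_k)^2\}$, $\|\hat h_k\|=n^{-1}\sum_{j=1}^n\hat h_k(Y_j,Z_{jk})^2$, and $\hat{\mathcal A}=\{k:\|\hat h_k\|\geqslant\tilde cn^{-\alpha}\}$ for a constant $\tilde c>0$.

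## 3. Theoretical properties

The remaining conditions are listed below. Their constants do not depend on $n$.

*Condition* 2. For some $\delta_0>0$, the function $F$ takes every value in $[\tau-\delta_0,\tau+\delta_0]$.

*Condition* 3. The variables $Y$ and $C$ are independent, and there are $T$ and $\gamma>0$ such that $F(T)\geqslant\tau+\delta_0$ and $\mathrm{pr}(X>T)\geqslant\gamma$.

*Condition* 4. Every $k\in\mathcal A_\tau$ has $\|r_k\|\geqslant2c^*n^{-\alpha}$.

*Condition* 5. Every $k\in\mathcal A$ has $\|h_k\|\geqslant2\tilde cn^{-\alpha}$.

Conditions 1, 4 and 5 are the signal conditions of Wu & Yin (2015), and Conditions 2 and 3 follow from their other assumptions. Their Condition 2 makes $F$ differentiable on some interval $[q-2\rho,q+2\rho]$, with derivative at least $f_0>0$. Hence $F(q)=\tau$, and our Condition 2 holds with $\delta_0=f_0\rho$. Their Condition 3 likewise gives $C$ a density of at least $g_0>0$ on such an interval, so we may take $T=q+\rho$ and $\gamma=f_0g_0\rho^2$. Independence of $Y$ and $C$ is implicit in their use of the Kaplan–Meier estimator. It follows from the usual conditional independence given $Z$ together with their assumption that the law of $C$ does not involve $Z$. We allow $Y$ and $C$ to have atoms away from $q$, and the law of $Z$ is arbitrary.

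**Theorem 1.** *Under Condition 2, for every $k$ and every $\delta\in[n^{-1},\delta_0]$,*

$$
\mathrm{pr}\big(\big|\|\hat d_k\|-\|d_k\|\big|\geqslant13\delta\big)\leqslant2(n+3)\exp(-2n\delta^2). \tag{1}
$$

*Consequently, for any $c>0$ and $\alpha\in[0,1/2)$ there is a constant $c_1>0$ such that*

$$
\mathrm{pr}\Big(\max_{1\leqslant k\leqslant p_n}\big|\|\hat d_k\|-\|d_k\|\big|\geqslant cn^{-\alpha}\Big)\leqslant O\{p_n\exp(-c_1n^{1-2\alpha})\}. \tag{2}
$$

*If Condition 1 also holds, then, with $a_n=|\mathcal A_\tau|$,*

$$
\mathrm{pr}(\mathcal A_\tau\subseteq\hat{\mathcal A}_\tau)\geqslant1-O\{a_n\exp(-c_1n^{1-2\alpha})\}. \tag{3}
$$

This contains Theorem 1 of Wu & Yin (2015). Their bounds are (2) and (3) with the additional error terms $p_n\exp(-c_2n^{3-2\alpha})$ and $a_n\exp(-c_2n^{3-2\alpha})$, respectively. The next two results contain their Theorems 3 and 5 in the same way.

**Theorem 2.** *Under Conditions 2 and 3, let $K=56/\{\gamma^2(1-\tau)\}$. For every $k$ and every $\delta\in[n^{-1},\gamma^2\delta_0/8]$,*

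$$
\mathrm{pr}\big(\big|\|\hat r_k\|-\|r_k\|\big|\geqslant K\delta\big)\leqslant2(2n+3)\exp(-2n\delta^2). \tag{4}
$$

*Consequently (2) holds with $r_k$, $\hat r_k$ and $c^*$ in place of $d_k$, $\hat d_k$ and $c$, for some $c_1>0$. If Condition 4 also holds, then (3) holds for $\hat{\mathcal A}_\tau^*$.*

**Theorem 3.** *For any law of $(Y,Z)$, every $k$ and every $\delta\geqslant n^{-1}$,*

$$
\mathrm{pr}\big(\big|\|\hat h_k\|-\|h_k\|\big|\geqslant9\delta\big)\leqslant2(2n+1)\exp(-2n\delta^2). \tag{5}
$$

*Consequently (2) holds with $h_k$, $\hat h_k$ and $\tilde c$ in place of $d_k$, $\hat d_k$ and $c$, for some $c_1>0$. Under Condition 5, (3) holds with $\mathcal A$, $\hat{\mathcal A}$ and $|\mathcal A|$ in place of $\mathcal A_\tau$, $\hat{\mathcal A}_\tau$ and $a_n$.*

The number of retained predictors is controlled as well.

**Corollary 1.** *Under Condition 2, there is a constant $b>0$ such that*

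$$
\mathrm{pr}\Big(|\hat{\mathcal A}_\tau|\leqslant2c^{-1}n^\alpha\sum_{k=1}^{p_n}\|d_k\|\Big)\geqslant1-O\{p_n\exp(-bn^{1-2\alpha})\}.
$$

*The same bound holds for $(\hat{\mathcal A}_\tau^*,c^*,r_k)$ under Conditions 2 and 3, and for $(\hat{\mathcal A},\tilde c,h_k)$ without these conditions.*

In Theorems 2, 4 and 6 of Wu & Yin (2015), the sum is replaced by $\sum_kE(V_k^2)$, where $V_k$ is a variable whose conditional mean is $d_k(Z_k)$, $r_k(Z_k)$ or $h_k(Y,Z_k)$, respectively. By Jensen's inequality this can only enlarge the sum, so those theorems follow.

## Appendix

The only result that we quote is the inequality of Hoeffding (1963, Theorem 2). If $\bar U$ is the average of $n$ independent variables, each confined to an interval of length one, then for $\delta>0$,

$$
\mathrm{pr}\{|\bar U-E(\bar U)|\geqslant\delta\}\leqslant2\exp(-2n\delta^2). \tag{A1}
$$

### A·1. *Proof of Theorem* 1

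Choose $q_\pm$ with $F(q_\pm)=\tau\pm\delta$, and let $\tilde d_k$ denote $\hat d_k$ with $\hat q$ replaced by $q$. Consider the $n+3$ averages

$$
F_n(q_-),\quad F_n(q_+),\quad \tilde d_k(Z_{1k}),\ \ldots,\ \tilde d_k(Z_{nk}),\quad n^{-1}\sum_{j=1}^nd_k(Z_{jk})^2 .
$$

The first two have means $\tau-\delta$ and $\tau+\delta$, and the last has mean $\|d_k\|$. Given $Z_{jk}$, the $j$th summand of $\tilde d_k(Z_{jk})$ is zero and the others are independent and lie in $[\tau-1,\tau]$; the conditional mean of $\tilde d_k(Z_{jk})$ is $(1-n^{-1})d_k(Z_{jk})$. Apply (A1) to each average, conditionally in these $n$ cases. Outside an event of probability at most $2(n+3)\exp(-2n\delta^2)$, every average differs from the stated mean by less than $\delta$. Assume that this is so.

Then $F_n(q_-)<\tau<F_n(q_+)$, so $\hat q$, like $q$, lies in $(q_-,q_+]$. Replacing $q$ by $\hat q$ therefore alters only summands with $Y_i\in(q_-,q_+]$, each by at most one, and these form a proportion $F_n(q_+)-F_n(q_-)<4\delta$. Hence, for all $j$,

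$$
|\hat d_k(Z_{jk})-d_k(Z_{jk})|<4\delta+\delta+n^{-1}\leqslant6\delta .
$$

Since $|u^2-v^2|\leqslant2|u-v|$ on $[-1,1]$,

$$
\big|\|\hat d_k\|-\|d_k\|\big|\leqslant2\max_j|\hat d_k(Z_{jk})-d_k(Z_{jk})|+\Big|n^{-1}\sum_{j=1}^nd_k(Z_{jk})^2-\|d_k\|\Big|<13\delta, \tag{A2}
$$

which proves (1).

Now take $\delta=\kappa n^{-\alpha}$ with $\kappa=\min(\delta_0,c/13)$, which is admissible for large $n$. As $\alpha<1/2$, the right-hand side of (1) is $O\{\exp(-\kappa^2n^{1-2\alpha})\}$. Summing over all $k$ gives (2) with $c_1=\kappa^2$. Under Condition 1, an active predictor is lost only if $\|d_k\|-\|\hat d_k\|>cn^{-\alpha}$, so summing over $k\in\mathcal A_\tau$ gives (3). $\square$

### A·2. *Proof of Theorem* 2

We need the accuracy of $\hat F_n$ only at the points $T_j=\min(X_j,T)$. Uniform exponential bounds for this estimator are known (Földes & Rejtő, 1981; Bitouzé et al., 1999), but (A1) again suffices. Identity (A3) below is a discrete form of the Duhamel equation; see Gill & Johansen (1990).

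**Lemma A1.** *Under Condition 3, let $n^{-1}\leqslant\delta\leqslant\gamma/2$. With probability at least $1-2(n+1)\exp(-2n\delta^2)$, we have $|\hat F_n(T_j)-F(T_j)|<8\delta/\gamma^2$ for all $j$.*

*Proof.* For $y\leqslant T$, define

$$
M(y)=n^{-1}\sum_{i=1}^n\frac{I\{Y_i>\min(C_i,y)\}}{S\{\min(C_i,y)\}} .
$$

Each summand lies in $[0,1/\gamma]$ and has mean one, by independence of $Y_i$ and $C_i$. Given $(Y_j,C_j)$, the variable $\gamma M(T_j)$ is therefore an average of independent $[0,1]$-valued variables, with conditional mean within $n^{-1}$ of $\gamma$. Apply (A1) to these $n$ averages and to $n^{-1}\sum_iI(X_i>T)$. With the stated probability, $|M(T_j)-1|<2\delta/\gamma$ for all $j$, and more than $n\gamma/2$ of the $X_i$ exceed $T$. Assume that this is so.

Let $x_1<\cdots<x_m$ be the distinct values of the $T_j$. Put $x_0=-\infty$, where $M$, $S$ and $\hat S_n$ all equal one. Let $R_l$ be the number of $i$ with $X_i\geqslant x_l$, and $D_l$ the number with $X_i=x_l$ and $\Delta_i=1$. By definition, $\hat S_n(x_l)=\hat S_n(x_{l-1})(R_l-D_l)/R_l$.

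A subject with $X_i<x_l$ has $X_i\leqslant x_{l-1}$ and contributes equally to $M(x_{l-1})$ and $M(x_l)$. Each of the other $R_l$ subjects has summand $1/S(x_{l-1})$ at $x_{l-1}$. At $x_l$, the summand is zero for the $D_l$ failures and $1/S(x_l)$ for the rest. Thus

$$
n\{M(x_l)-M(x_{l-1})\}=\frac{R_l-D_l}{S(x_l)}-\frac{R_l}{S(x_{l-1})}.
$$

Multiplication by $\hat S_n(x_{l-1})/R_l$ gives

$$
\frac{\hat S_n(x_l)}{S(x_l)}-\frac{\hat S_n(x_{l-1})}{S(x_{l-1})}=w_l\{M(x_l)-M(x_{l-1})\},\qquad w_l=\frac{n\hat S_n(x_{l-1})}{R_l}. \tag{A3}
$$

Here $0<w_l<2/\gamma$ and $w_{l+1}/w_l=(R_l-D_l)/R_{l+1}\geqslant1$. Summing by parts,

$$
\frac{\hat S_n(x_l)}{S(x_l)}-1=w_l\{M(x_l)-1\}-\sum_{s=1}^{l-1}(w_{s+1}-w_s)\{M(x_s)-1\}.
$$

The right-hand side has absolute value at most $2w_l\max_s|M(x_s)-1|<8\delta/\gamma^2$. Since $S\leqslant1$, the lemma follows. $\square$

To prove (4), put $\varepsilon=8\delta/\gamma^2\leqslant\delta_0$, and note that $\delta\leqslant\gamma/2$. We have $X_i<q$ exactly when $F(X_i)<\tau$, and likewise for $\hat F_n$. Hence

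$$
\xi_i=\tau-\phi_{\Delta_i}\{F(X_i)\},\qquad\hat\xi_i=\tau-\phi_{\Delta_i}\{\hat F_n(X_i)\},
$$

where $\phi_1(u)=1$ and $\phi_0(u)=(\tau-u)/(1-u)$ for $u<\tau$, and both functions vanish for $u\geqslant\tau$. All scores lie in $[\tau-1,\tau]$, and $\phi_0$ is Lipschitz with constant $1/(1-\tau)$. On the event of Lemma A1 there are three cases.

(i) If $X_i>T$, then $T_i=T$ and $\hat F_n(X_i)\geqslant\hat F_n(T)>F(T)-\varepsilon\geqslant\tau$, so $\hat\xi_i=\xi_i=\tau$.

(ii) If $X_i\leqslant T$ and $\Delta_i=0$, then $|\hat\xi_i-\xi_i|\leqslant\varepsilon/(1-\tau)$.

(iii) If $X_i\leqslant T$ and $\Delta_i=1$, then $\hat\xi_i=\xi_i$ unless $|F(Y_i)-\tau|<\varepsilon$.

The exception in (iii) places $Y_i$ in $(y_-,y_+]$, where $F(y_\pm)=\tau\pm\varepsilon$; these points exist by Condition 2. This interval has probability $2\varepsilon$. Outside one further exceptional event from (A1), we therefore have

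$$
n^{-1}\sum_{i=1}^n|\hat\xi_i-\xi_i|<\varepsilon/(1-\tau)+2\varepsilon+\delta .
$$

Let $\tilde r_k(t)=n^{-1}\sum_i\xi_iI(Z_{ik}<t)$. As in § A·1, apply (A1) to $\tilde r_k(Z_{1k}),\ldots,\tilde r_k(Z_{nk})$ and to $n^{-1}\sum_jr_k(Z_{jk})^2$. In all we have used (A1) $2n+3$ times. Outside the exceptional events, $|\hat r_k(Z_{jk})-r_k(Z_{jk})|<\varepsilon/(1-\tau)+2\varepsilon+3\delta$ for every $j$. The first inequality in (A2), applied to $r_k$, and the bound $\delta\leqslant\varepsilon/8$ give

$$
\big|\|\hat r_k\|-\|r_k\|\big|<2\varepsilon/(1-\tau)+4\varepsilon+7\delta\leqslant7\varepsilon/(1-\tau)=K\delta .
$$

This proves (4). The consequences follow as in § A·1, with $\kappa=\min(\gamma^2\delta_0/8,\,c^*/K)$. $\square$

### A·3. *Proofs of Theorem* 3 *and Corollary* 1

Let $\tilde h_k$ denote $\hat h_k$ with $F_n$ replaced by $F$, so that $|\hat h_k(y,t)-\tilde h_k(y,t)|\leqslant|F_n(y)-F(y)|$. Given $(Y_j,Z_{jk})$, both $F_n(Y_j)$ and $\tilde h_k(Y_j,Z_{jk})$ are averages to which (A1) applies. Their conditional means are within $n^{-1}$ of $F(Y_j)$ and $h_k(Y_j,Z_{jk})$, respectively. Apply (A1) to these $2n$ averages and to $n^{-1}\sum_jh_k(Y_j,Z_{jk})^2$. Outside the exceptional events, $|\hat h_k(Y_j,Z_{jk})-h_k(Y_j,Z_{jk})|<4\delta$ for every $j$, and the argument of (A2) bounds the error in the utility by less than $9\delta$. This proves (5). The consequences follow as in § A·1, with $\kappa=\tilde c/9$.

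For Corollary 1, use (2) with $c/2$ in place of $c$. Outside the event in (2), each $k\in\hat{\mathcal A}_\tau$ has $\|d_k\|\geqslant cn^{-\alpha}/2$, so $|\hat{\mathcal A}_\tau|\,cn^{-\alpha}/2\leqslant\sum_k\|d_k\|$. The other two procedures are treated identically. $\square$
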